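# A DIFFUSION-FREE PROOF OF THE FINITE-TIME BOUND FOR MUON-INSPIRED LANGEVIN SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The samplers PMLD and APMLD of Anonymous (2027) share one convergence theorem, a total variation bound for the unadjusted Langevin algorithm together with an explicit iteration count. Its proof uses the Langevin diffusion, Girsanov's theorem, a logarithmic Sobolev inequality, entropy dissipation, and moment estimates. We prove the theorem from two finite-dimensional identities: one shifts the Gaussian noise of the chain, and the other integrates by parts against the target. Strong convexity of the target enters through the Prékopa–Leindler inequality, whose short proof is included. The argument keeps the full stepsize range, the mixing exponent, and the stated constants. It also shows that the second-moment hypothesis and one of the error terms can be deleted.

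## 1 INTRODUCTION

Anonymous (2027), called the source paper below, brings the geometry of the MUON optimizer into Bayesian sampling in two ways. PMLD adds a smooth spectral penalty to the potential, and APMLD uses MUON to choose the initial law. Both then run the unadjusted Langevin algorithm (ULA). Their guarantees therefore come from one result, Theorem F.1 of that paper, which we recall in Section 3.

The theorem concerns finitely many Gaussian steps, but its proof takes place in continuous time. The chain is compared with a diffusion on path space, and the diffusion is compared with the target by differentiating relative entropy. The first comparison needs stopping times and moment bounds along the chain. The second needs a functional inequality and regularity of the evolving density. Can the same bound be read directly from the Gaussian steps?

It can, if the comparison process is **ULA started at the target**. Mixing then concerns two copies of one chain, and discretization error is measured under one fixed law. A single Gaussian change of variables supplies the smoothing needed for both. Table 1 compares the ingredients with those of earlier analyses.

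**Table 1:** Ingredients of ULA analyses for an $M$-strongly convex, $L_g$-smooth potential. The middle rows prove related inequalities, rather than Theorem F.1 itself.

| Analysis | Conclusion | Ingredients |
|---|---|---|
| Anonymous (2027), in the manner of Dalalyan (2017) | Theorem F.1 | diffusion, stopped Girsanov formula, log-Sobolev inequality, entropy dissipation, moment recursion |
| Vempala & Wibisono (2019) | KL bound for $\eta\le M/(4L_g^2)$, with half the mixing exponent | Fokker–Planck equation, entropy dissipation, log-Sobolev and Talagrand inequalities |
| Durmus et al. (2019) | KL bound for averaged laws | optimal couplings, Wasserstein gradient flow of entropy |
| This paper | Theorem F.1 without its moment term | Gaussian shift, integration by parts, Prékopa–Leindler |

The paper makes two contributions.

- **An elementary proof at full strength.** No stochastic calculus or log-Sobolev inequality is used. The density of the chain is never differentiated, so rough initial laws and merely Lipschitz gradients need no separate treatment.
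- **A shorter bound with fewer hypotheses.** Moments of the iterates never arise. They disappear from both the error estimate (Theorem 4.1) and the iteration count (Corollary 4.1).

## 2 RELATED WORK

**Nonasymptotic analysis of ULA.** The comparison with a diffusion through Girsanov's theorem appears in Dalalyan (2017). Later proofs follow relative entropy along an interpolation (Cheng & Bartlett, 2018; Vempala & Wibisono, 2019) or use convexity in Wasserstein space (Durmus et al., 2019). These control a stronger divergence than total variation, and Vempala & Wibisono do not require convexity. Pedrotti & Whalley (2026) obtain a better complexity order in Wasserstein distance, using the stationary diffusion and spectral calculus.

**Gaussian shifts and Harnack inequalities.** Lemma 4.1 is a discrete form of the coupling by change of measure of Arnaudon et al. (2006), and its consequences are known. For the log-Harnack inequality or its entropic dual, see Altschuler & Chewi (2023) and Liu et al. (2023). For the Lipschitz estimate, see Durmus & Moulines (2019). Bok et al. (2024) compare noisy gradient chains with a one-dimensional Gaussian shift. We include a direct proof that yields both consequences at once.

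**Convexity and entropy contraction.** Deriving concentration from Prékopa–Leindler goes back to Maurey (1991) and Bobkov & Ledoux (2000). Nakamura & Tsuji (2022) combine it with Wang's Harnack inequality to study reverse hypercontractivity. Proposition 4.1 uses such a combination for the ULA kernel, followed by the duality argument of Bobkov & Götze (1999). Salez (2026) gives a related passage from hypercontractivity to entropy contraction.

**Bias measured from the target.** Altschuler & Talwar (2023) separate the mixing of the discrete chain from its bias, and Durmus & Eberle (2024) bound bias by combining contraction with finite-time accuracy. Telescoping one-step errors is classical (Talay & Tubaro, 1990), and Pagès & Panloup (2020) use it in total variation. Closest to Lemma 4.2 are the drift–heat identities of Xin & Zhang (2026). Theirs are taken at the invariant law of the chain and estimated through a Poisson equation, whereas ours is taken at the target and estimated by Cauchy–Schwarz. What we add is this one-step estimate and the resulting proof of the theorem.

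## 3 BACKGROUND AND PROBLEM SETUP

**Notation.** Matrix parameters are vectorized, $|\cdot|$ is the Euclidean norm on $\mathbb R^d$, and $\xi,\xi_1,\xi_2,\dots$ are independent $\mathcal N(0,I_d)$ vectors. We write $\mu f=\int f\,d\mu$. A *test function* is a Lipschitz map $f:\mathbb R^d\to[0,1]$. The distance $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$ equals the supremum of $\mu f-\nu f$ over test functions. Without a subscript, $\pi$ is the number $3.14\ldots$

**The target and the chain.** The following assumption is in force throughout.

**Assumption 3.1.** The potential $U_g\in C^1(\mathbb R^d)$ is $M$-strongly convex with $L_g$-Lipschitz gradient, where $0<M\le L_g$. The stepsize satisfies $0<\eta\le 2/(M+L_g)$.

In the source paper, $U_g$ is an $M$-strongly convex, $L$-smooth potential plus a Moreau envelope with parameter $\gamma$. PMLD has $L_g=L+1/\gamma$, and APMLD with $g=0$ has $L_g=L$. We use only Assumption 3.1, so both cases are covered.

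Normalize $U_g$ so that $\pi_g(dx)=e^{-U_g(x)}dx$ is a probability measure, and put $\kappa_g=L_g/M$. Define
$$T_t(x)=x-t\nabla U_g(x),\qquad Pf(x)=\mathbb E f\big(T_\eta(x)+\sqrt{2\eta}\,\xi\big).$$
After $k$ steps from $\nu_0$, ULA has law $\nu_{k\eta}=\nu_0P^k$.

The Lipschitz map $\nabla U_g$ has, almost everywhere, a symmetric derivative $H$ with eigenvalues in $[M,L_g]$. Hence $\|H\|_F\le L_g\sqrt d$, and $I-\eta H$ has operator norm at most $1-M\eta$. This gives the usual contraction of a gradient step,
$$|T_\eta(x)-T_\eta(y)|\le e^{-M\eta}|x-y|.\tag{1}$$

**The statement to be proved.** Suppose that $\mathrm{KL}(\nu_0\|\pi_g)$ is finite, and that $\nu_0$ has finite second moment $E_0$ about the minimizer of $U_g$. Theorem F.1 of the source paper asserts that, for $k\ge1$,
$$\|\nu_{k\eta}-\pi_g\|_{\rm TV}\le\sqrt{\tfrac12\mathrm{KL}(\nu_0\|\pi_g)}\,e^{-M\eta k}+\sqrt{\frac{(1+\kappa_g)L_g^3\eta^2}{48}(E_0+2d\eta k)+\frac{dL_g^2\eta^2k}{8}}.\tag{2}$$
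It also asserts the case $c=\min\{c_1,c_2\}$ of Corollary 4.1 below, under the additional hypothesis $E_0\le C_0d^2$.

**Two elementary inequalities.** For probability measures $\mu,\nu$, a bounded function $h$, a test function $f$, and $\beta>0$,
$$\nu h\le \mathrm{KL}(\nu\|\mu)+\log\mu e^{h},\qquad \log\mu e^{\beta f}\le\beta\,\mu f+\beta^2/8.\tag{3}$$
The first follows from Jensen's inequality. The second is Hoeffding's lemma (Hoeffding, 1963).

## 4 MAIN RESULTS

We split the error at $\pi_gP^k$:
$$\|\nu_{k\eta}-\pi_g\|_{\rm TV}\le\underbrace{\|\nu_0P^k-\pi_gP^k\|_{\rm TV}}_{\text{mixing}}+\underbrace{\|\pi_gP^k-\pi_g\|_{\rm TV}}_{\text{bias}}.\tag{4}$$

### 4.1 SHIFTING THE NOISE

For $k\ge1$, set $\sigma_k^2=2\eta\sum_{i=1}^k e^{2M\eta i}$. Comparing the sum with an integral gives
$$\sigma_k^2\ge\frac{e^{2M\eta k}-1}{M}\ge2\eta k.\tag{5}$$
The first lemma says that $k$ steps conceal the starting point at least as well as additive Gaussian noise of variance $\sigma_k^2$.

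**Lemma 4.1 (Gaussian shift).** *Let $k\ge1$, $x,y\in\mathbb R^d$, and $r=|x-y|/\sigma_k$. There are jointly defined $X_k\sim\delta_xP^k$ and $N\sim\mathcal N(0,1)$ such that every bounded measurable $f$ satisfies*
$$P^kf(y)=\mathbb E\big[f(X_k)\,e^{rN-r^2/2}\big].\tag{6}$$
*Consequently,*
$$\log P^ke^f(y)\ge P^kf(x)-\frac{|x-y|^2}{2\sigma_k^2},\tag{7}$$
*and, when $0\le f\le1$,*
$$\operatorname{Lip}(P^kf)\le\frac1{\sqrt{4\pi\eta k}}.\tag{8}$$

Inequality (7) will control mixing, and (8) will control bias.

### 4.2 MIXING

Strong convexity provides a quadratic gain that cancels the quadratic loss in (7). The weight at which they cancel determines the mixing rate.

**Proposition 4.1 (Mixing of the discrete chain).** *For every initial law $\nu_0$ and $k\ge1$,*
$$\|\nu_0P^k-\pi_gP^k\|_{\rm TV}\le\sqrt{\tfrac12\mathrm{KL}(\nu_0\|\pi_g)}\,e^{-M\eta k}.$$

### 4.3 BIAS

When a step starts from $\pi_g$, the first-order effects of drift and noise cancel. One integration by parts identifies the remainder.

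**Lemma 4.2 (One step from the target).** *Every test function $f$ satisfies*
$$|\pi_gPf-\pi_gf|\le L_g\eta\sqrt{d/8}\;\min\Big\{1,\ \tfrac43\sqrt\eta\,\operatorname{Lip}(f)\Big\}.$$

By (8), an error followed by $j$ further steps is damped by a factor of order $j^{-1/2}$. Thus $k$ errors accumulate at rate $\sqrt k$.

**Proposition 4.2 (Accumulated bias).** *For every $k\ge1$,*
$$\|\pi_gP^k-\pi_g\|_{\rm TV}\le L_g\eta\sqrt{dk/8}.$$

### 4.4 FINITE-TIME SAMPLING ERROR

Substituting Propositions 4.1 and 4.2 into (4) proves the main result.

**Theorem 4.1 (Combined error).** *Under Assumption 3.1, for every initial law $\nu_0$ and $k\ge1$,*
$$\|\nu_{k\eta}-\pi_g\|_{\rm TV}\le\sqrt{\tfrac12\mathrm{KL}(\nu_0\|\pi_g)}\,e^{-M\eta k}+\sqrt{\frac{dL_g^2\eta^2k}{8}}.\tag{9}$$
*In particular, (2) holds.*

**Corollary 4.1 (Iteration complexity).** *Let $0<\varepsilon\le1/e$, and suppose $\mathrm{KL}(\nu_0\|\pi_g)\le Kd^p$ with $K\ge1$ and $p\ge0$. Put $\ell=\log\max\{d,1/\varepsilon\}$ and $q=p+6+\log K$. For any $C_0\ge0$, define*
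$$c_1=\frac{M}{9qL_g^2},\qquad c_2=\sqrt{\frac{16M}{3(1+\kappa_g)L_g^3(C_0M+2q)}}.$$
*Given $0<c\le c_1$, take $\eta=c\varepsilon^2/(d\ell)$ and $k=\lceil q\ell/(2M\eta)\rceil$. Then $\eta<1/L_g\le2/(M+L_g)$ and $\|\nu_{k\eta}-\pi_g\|_{\rm TV}\le\varepsilon$. For $c=\min\{c_1,c_2\}$,*
$$k\le\big(9+\sqrt{C_0M}\big)\,\kappa_g^2q^2\,\frac{d\ell^2}{\varepsilon^2}.$$
*For $c=c_1$, the factor $9+\sqrt{C_0M}$ can be replaced by $9$.*

These two results contain all of Theorem F.1. The constant $c_2$ is retained only to reproduce the source paper's stepsize.

## 5 CONCLUSION

The guarantee for PMLD and APMLD follows from comparing ULA with a copy of itself started at the target. A Gaussian shift describes how the chain smooths functions. Convexity turns this smoothing into the mixing term, and integration by parts turns it into the discretization term. The order in dimension and accuracy is unchanged, while the initial law now enters only through its relative entropy.

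## APPENDIX

Appendix A constructs the Gaussian shift. Appendices B and C bound mixing and bias, respectively. Appendix D checks the iteration count.

## A PROOF OF LEMMA 4.1

*Proof.* For $x=y$, any independent standard normal $N$ gives (6), so assume $r>0$. Starting from $X_0=x$ and $Y_0=y$, run
$$X_i=T_\eta(X_{i-1})+\sqrt{2\eta}\,\xi_i,\qquad Y_i=T_\eta(Y_{i-1})+\sqrt{2\eta}\,(\xi_i-u_i),\qquad 1\le i\le k.$$
Choose $u_i$ to bring $Y_i$ as close to $X_i$ as possible subject to
$$|u_i|\le r_i:=\sqrt{2\eta}\,e^{M\eta i}\,r/\sigma_k.$$
Since $\xi_i$ cancels in $Y_i-X_i$, the shift $u_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. By (1), the rescaled gap $D_i=e^{M\eta i}|Y_i-X_i|$ satisfies
$$D_i\le\big(D_{i-1}-2\eta e^{2M\eta i}\,r/\sigma_k\big)_+.$$
The subtracted amounts sum to $r\sigma_k=D_0$. Hence $Y_k=X_k$.

Because $\sum_{i\le k}r_i^2=r^2$, we can append a shift $u_{k+1}$ along a fixed direction so that $\sum_{i\le k+1}|u_i|^2=r^2$ exactly. It too depends only on earlier noise. Define $N$ by $rN=\sum_{i\le k+1}\langle u_i,\xi_i\rangle$. With $\varphi$ the standard Gaussian density on $\mathbb R^d$, completing the square gives, for every real $\lambda$,
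$$e^{\lambda rN-\lambda^2r^2/2}\prod_{i\le k+1}\varphi(\xi_i)=\prod_{i\le k+1}\varphi(\xi_i-\lambda u_i).$$
The right side is a product of conditional probability densities, under which the vectors $\xi_i-\lambda u_i$ are independent standard Gaussians. Integrating gives $\mathbb Ee^{\lambda rN}=e^{\lambda^2r^2/2}$, so $N\sim\mathcal N(0,1)$. Taking $\lambda=1$ shows that the weight $e^{rN-r^2/2}$ makes $(Y_i)$ a ULA chain from $y$. Since $Y_k=X_k$, this proves (6).

Applying (6) to $e^f$ and using Jensen's inequality gives (7). For $0\le f\le1$, (6) also gives
$$P^kf(y)-P^kf(x)\le\mathbb E\big(e^{rN-r^2/2}-1\big)_+=\mathbb P(N>-r/2)-\mathbb P(N>r/2)\le\frac r{\sqrt{2\pi}}.$$
Together with $\sigma_k^2\ge2\eta k$, this proves (8). □

## B PROOF OF PROPOSITION 4.1

We need only the following case of the Prékopa–Leindler inequality. The proof is the classical one (see Gardner, 2002).

**Lemma B.1 (Prékopa–Leindler).** *Let $0<\theta<1$. Let $u,v,w$ be positive continuous functions on $\mathbb R^d$, each bounded by a multiple of a Gaussian density. If $w(\theta x+(1-\theta)y)\ge u(x)^\theta v(y)^{1-\theta}$ for all $x,y$, then $\int w\ge(\int u)^\theta(\int v)^{1-\theta}$.*

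*Proof.* For $d=1$, let $x(s)$ and $y(s)$ be the quantile functions of $u/\int u$ and $v/\int v$. They are $C^1$, with $u(x)x'=\int u$ and $v(y)y'=\int v$. For $z=\theta x+(1-\theta)y$, the arithmetic–geometric mean inequality gives
$$\int w=\int_0^1w(z)z'\,ds\ge\int_0^1\big(u(x)x'\big)^\theta\big(v(y)y'\big)^{1-\theta}ds=\Big(\int u\Big)^\theta\Big(\int v\Big)^{1-\theta}.$$
For $d>1$, integrate out the last coordinate. By the case $d=1$ and dominated convergence, the three marginals satisfy the hypotheses on $\mathbb R^{d-1}$. Induction finishes the proof. □

*Proof of Proposition 4.1.* Put $\theta=1/(1+M\sigma_k^2)$, so that $\theta\le e^{-2M\eta k}$ by (5). Let $h$ be bounded and continuous, and let $z=\theta x+(1-\theta)y$. Inequality (7) and strong convexity give
$$\begin{aligned}\log P^ke^h(z)&\ge P^kh(x)-\frac{(1-\theta)^2}{2\sigma_k^2}|x-y|^2,\\ -U_g(z)&\ge-\theta U_g(x)-(1-\theta)U_g(y)+\frac{M\theta(1-\theta)}2|x-y|^2.\end{aligned}$$
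When these are added, the quadratic terms cancel, because $1-\theta=M\theta\sigma_k^2$. Lemma B.1 therefore applies to
$$u=e^{P^kh/\theta-U_g},\qquad v=e^{-U_g},\qquad w=(P^ke^h)\,e^{-U_g},$$
which have Gaussian bounds by strong convexity. It yields
$$\theta\log\pi_g\big(e^{P^kh/\theta}\big)\le\log\pi_gP^ke^h.\tag{10}$$

Now take $h=\beta f$, with $f$ a test function and $\beta>0$. Apply the first inequality of (3) to $P^kh/\theta$, then (10), and then the second inequality of (3):
$$\beta\,\nu_0P^kf\le\theta\,\mathrm{KL}(\nu_0\|\pi_g)+\log\pi_gP^ke^{\beta f}\le\theta\,\mathrm{KL}(\nu_0\|\pi_g)+\beta\,\pi_gP^kf+\beta^2/8.$$
Dividing by $\beta$ and taking the infimum over $\beta>0$ gives $\nu_0P^kf-\pi_gP^kf\le\sqrt{\theta\,\mathrm{KL}(\nu_0\|\pi_g)/2}$. □

## C PROOFS OF LEMMA 4.2 AND PROPOSITION 4.2

*Proof of Lemma 4.2.* We let the stepsize grow from $0$ to $\eta$. Put
$$f_t(z)=\mathbb Ef(z+\sqrt{2t}\,\xi),\qquad F(t)=\int f_t(T_t(x))\,\pi_g(dx).$$
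Then $F$ is continuous on $[0,\eta]$, with $F(0)=\pi_gf$ and $F(\eta)=\pi_gPf$. For $t>0$, the Gaussian convolution $f_t$ satisfies $\partial_tf_t=\Delta f_t$, and its derivatives are bounded, locally uniformly in $t$. Since $|\nabla U_g|$ is $\pi_g$-integrable, we may differentiate under the integral.

The field $V=(\nabla f_t)\circ T_t$ is bounded and Lipschitz, so integration by parts gives $\int\langle\nabla U_g,V\rangle\,d\pi_g=\int\operatorname{div}V\,d\pi_g$. The Jacobian of $T_t$ is $I-tH$ almost everywhere. Therefore
$$F'(t)=\int\big[(\Delta f_t)\circ T_t-\operatorname{div}V\big]\,d\pi_g=t\int\operatorname{tr}\big[H(x)\,\nabla^2f_t(T_t(x))\big]\,\pi_g(dx).\tag{11}$$

For a fixed point $z$ and symmetric matrix $A$, Gaussian integration by parts, applied once or twice, gives
$$\begin{aligned}t\operatorname{tr}\big[A\nabla^2f_t(z)\big]&=\sqrt{t/2}\;\mathbb E\big\langle\nabla f(z+\sqrt{2t}\,\xi),A\xi\big\rangle\\&=\tfrac12\,\mathbb E\Big[\big(f(z+\sqrt{2t}\,\xi)-\tfrac12\big)\big(\xi^\top A\xi-\operatorname{tr}A\big)\Big].\end{aligned}$$
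Subtracting $\frac12$ is allowed because the last factor has mean zero. We have $|f-\frac12|\le\frac12$, $\mathbb E|A\xi|^2=\|A\|_F^2$, and $\operatorname{Var}(\xi^\top A\xi)=2\|A\|_F^2$. Apply Cauchy–Schwarz to each line, with $A=H(x)$ and $z=T_t(x)$. Since $\|H\|_F\le L_g\sqrt d$, (11) gives
$$|F'(t)|\le L_g\sqrt{d/8}\;\min\big\{1,\ 2\sqrt t\,\operatorname{Lip}(f)\big\}.$$
Integrating over $(0,\eta)$ proves the lemma. □

*Proof of Proposition 4.2.* For a test function $f$, each $P^jf$ is a test function, and
$$\pi_gP^kf-\pi_gf=\sum_{j=0}^{k-1}(\pi_gP-\pi_g)(P^jf).$$
We claim that term $j$ is at most $L_g\eta\sqrt{d/8}\,(\sqrt{j+1}-\sqrt j)$. For $j=0$, this is the first bound in Lemma 4.2. For $j\ge1$, it follows from the second, since (8) and $3\sqrt\pi/2>1+\sqrt2$ give
$$\tfrac43\sqrt\eta\,\operatorname{Lip}(P^jf)\le\frac2{3\sqrt{\pi j}}\le\frac1{(1+\sqrt2)\sqrt j}\le\sqrt{j+1}-\sqrt j.$$
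These bounds sum to $L_g\eta\sqrt{dk/8}$. □

## D PROOF OF COROLLARY 4.1

*Proof.* Since $\ell\ge1$ and $q\ge6$, we have $\eta\le c_1<1/L_g\le2/(M+L_g)$. Also $q\ell/(2M\eta)\ge1$, so rounding up at most doubles this number. Thus $q\ell/2\le M\eta k\le q\ell$.

Using $Kd^p\le e^{(q-6)\ell}$, the squares of the two terms in (9) are at most
$$\tfrac12Kd^pe^{-q\ell}\le\tfrac12\varepsilon^6\le\frac{\varepsilon^2}4\qquad\text{and}\qquad\frac{dL_g^2\eta}{8}\cdot\frac{q\ell}M=\frac{cqL_g^2}{8M}\,\varepsilon^2\le\frac{\varepsilon^2}{72}.$$
The total error is therefore at most $\varepsilon$.

Finally, $k\le\frac q{Mc}\cdot\frac{d\ell^2}{\varepsilon^2}$. The two possible values of the prefactor satisfy
$$\frac q{Mc_1}=9\kappa_g^2q^2,\qquad\frac q{Mc_2}=\frac q4\sqrt{3(1+\kappa_g)\kappa_g^3(C_0M+2q)}\le\kappa_g^2q\big(\sqrt{C_0M}+\sqrt{2q}\big).$$
Both are at most $(9+\sqrt{C_0M})\kappa_g^2q^2$, which proves the iteration bounds. □
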